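# The Computational Complexity of Age-Optimal Transmission under Random Feedback Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

One source updates one monitor over an i.i.d. erasure channel with success probability $q$. Sampling and transmission have average budgets, and each ACK/NACK returns after a random delay. Banerjee and Ulukus found an optimal policy for instantaneous feedback and a $4$-approximation for arbitrary delays. We prove that random delay makes the optimal average age of information intractable. Our results concern the special case in which sampling is unconstrained and the transmission budget is $1/\tau$ for an integer $\tau$.

For bounded i.i.d. delays whose law is a histogram written in binary, comparing the optimal age with a given number is NEXP-hard. Hence, unconditionally, no polynomial-time algorithm exists. The problem is PSPACE-hard for every fixed rational $q\in(0,1)$. When $q$ is part of the input, it is NP-hard even with all model parameters in unary, and it has no fully polynomial-time approximation scheme unless P = NP. The proof shows that a delay distribution can impose arbitrary shift-invariant constraints on the distances between transmission times.

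For delays generated by a finite hidden Markov model, we find the exact approximation threshold in the same budget regime. Periodic transmission, which ignores all feedback, is within a factor $2-q$ of optimal. For every fixed rational $q\in(0,1)$, approximating the optimal age within any smaller constant factor is NP-hard.

## I. Introduction

A remote monitor is useful only while its information is recent, and the age of information is the standard measure of this requirement [3]. When the channel loses packets and transmissions are scarce, acknowledgments tell the sender when another attempt is worth its cost. Acknowledgments may come back late and out of order. The sender must then spend its budget without knowing the age that it is trying to control.

We study the model of this situation introduced by Banerjee and Ulukus [1]. It has one source, one monitor, an i.i.d. erasure channel, separate sampling and transmission budgets, and feedback delays that are independent of the channel. Our question is whether the optimal tradeoff between age and resources can be computed efficiently.

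The two extreme forms of feedback have simple solutions. With instantaneous feedback, randomized threshold policies are optimal under a transmission budget [4], and a mixture of at most three two-threshold policies is optimal under both budgets [2]. With no feedback and only a transmission budget $1/\tau$, periodic transmission is optimal [6]; see [5] for the continuous-time counterpart.

Between these extremes, policies based on an estimate of the age were developed in [6]–[8]. In [1], thresholds on the minimum mean-squared error (MMSE) estimate give a $4$-approximation for every delay process. For a fixed delay, [1] also finds the best mixture of these threshold policies. These works leave open whether the true optimum has a tractable description like the one in [2].

The hardness results for age minimization in [9], [10] rely on competition among many sources. Those for partially observed or delayed Markov decision processes [11], [12] write a hard problem into the transition kernel and the costs. Neither device is available here. The controlled state is one counter, the cost is its value, and the decision is whether to transmit. We are not aware of an earlier hardness result for this model.

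We show that the feedback delay alone creates intractability, already with unconstrained sampling and transmission budget $1/\tau$. Theorem 1 embeds any system of shift-invariant difference constraints into a bounded i.i.d. delay law. Theorem 2 deduces NEXP-hardness for binary histograms, PSPACE-hardness for every fixed rational $q\in(0,1)$, and strong NP-hardness when $q$ is part of the input. The gaps in these instances are small.

Theorem 3 gives a constant gap for hidden Markov delays, and this gap is the largest possible in our budget regime. Unless P = NP, no polynomial-time approximation of the optimal age has a better worst-case ratio than the one obtained by ignoring feedback. The upper bound $2-q$ follows from known formulas [2], [5], [6]; the matching hardness is new.

Our reductions use several standard ideas. The starting problems are periodic satisfiability [14], [15], square tiling [16], and label cover [18]–[20]. Encoding pairs of symbols by differences of integers is familiar from hardness proofs for circulant graphs [17]. The main new step is Theorem 1, which controls the age of all causal policies accurately enough to detect these constraints.

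## II. System Model and Problem Formulation

Time is slotted. Let $a(t)\in\{0,1\}$ indicate a transmission in slot $t$. A transmission succeeds if $Z(t)=1$, where the $Z(t)$ are i.i.d. Bernoulli$(q)$ and $0<q<1$. It generates a *report* $(t,Z(t))$, which reaches the sender at the end of slot $t+d(t)$. The delay process $\{d(t)\}$ is defined for all slots, is independent of $\{Z(t)\}$, and has a known law.

The information $\mathcal I(t)$ consists of the sender's private randomness and the reports received before slot $t$, with their arrival times. A policy selects $a(t)$ as a function of $\mathcal I(t)$.

In [1], the sampling and transmission rates are limited by $f_s$ and $f_r$. Throughout, we take $f_s=1$ and $f_r=1/\tau$ for an integer $\tau\ge2$. Hardness of this case implies hardness of the general problem. Replacing a retransmission by a fresh sample cannot increase the age and does not change the reports. We may therefore assume that every transmitted packet is fresh, and the optimum is the same for all $f_s\ge f_r$. The age of the monitor satisfies

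$$v(1)=1,\qquad v(t+1)=1+\bigl(1-a(t)Z(t)\bigr)v(t).\tag{1}$$

Let $N_T=\sum_{t\le T}a(t)$. For a policy $\pi$, put

$$\Delta(\pi;T)=\frac1T\sum_{t=1}^T\mathbb E[v(t)],\qquad \nu(\pi;T)=\frac{\mathbb E[N_T]}T,\tag{2}$$

and let $\Delta(\pi)$ and $\nu(\pi)$ be their upper limits as $T\to\infty$. The optimal age is

$$\Delta^*=\inf\{\Delta(\pi):\nu(\pi)\le1/\tau\}.\tag{3}$$

We use the constants

$$\rho=1-q,\qquad\kappa=2-q,\qquad\mu=\frac\tau q,\qquad\omega=\frac{q\kappa}{2\tau}.\tag{4}$$

Note that $q\kappa=1-\rho^2$. For every delay process,

$$\frac{1+\mu}2\le\Delta^*\le\Delta_{\rm per}:=\frac{1+\kappa\mu}2.\tag{5}$$

The lower bound holds even with instantaneous feedback [2, Theorem 1]. The upper bound is the age of the policy that transmits once every $\tau$ slots.

We consider two descriptions of the delay process.

- An *i.i.d. instance* gives the delay law as a histogram. This is a finite list of disjoint integer intervals, with one rational probability shared by the points of each interval.
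- A *hidden Markov instance* lists the initial law and transition matrix of a finite Markov chain, together with the delay assigned to each state. The sender does not observe the state.

Numbers are written in binary unless stated otherwise. Approximating $\Delta^*$ within a factor $c$ means returning a number in $[\Delta^*,c\Delta^*]$.

## III. An Identity for the Average Age

Given the private randomness, the occurrence of a particular history restricts only the delays and the outcomes reported in that history. Thus, conditionally on $\mathcal I(t)$, all other outcomes remain i.i.d. Bernoulli$(q)$ and independent of the delays. The MMSE estimate of [1] is therefore

$$\hat v(t)=\mathbb E[v(t)\mid\mathcal I(t)]=\sum_{u=1}^t\ \prod_{r=u}^{t-1}\mathbb E[1-a(r)Z(r)\mid\mathcal I(t)].\tag{6}$$

A factor equals $\rho$ for an unreported transmission, $0$ for an acknowledged one, and $1$ otherwise. Define the *offset* and the *innovation* by

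$$y(t)=\hat v(t)-\mu,\qquad \xi(t)=\hat v(t+1)-1-(1-qa(t))\hat v(t).\tag{7}$$

Then $\mathbb E[\xi(t)\mid\mathcal I(t)]=0$. Moreover, $\xi(t)=0$ unless an outcome is learned at the end of slot $t$.

A policy may discard a report unread, using only arrival times and previously retained information. In that case, we keep the arrival time in $\mathcal I(t)$ and omit the outcome. The preceding facts and the next lemma also hold for this smaller information.

**Lemma 1.** *For any delay process and any policy, let*

$$Y_T=\sum_{t=1}^T\mathbb E[a(t)y(t)^2],\qquad X_T=\frac1{q\kappa}\sum_{t=1}^T\mathbb E[\xi(t)^2],\qquad S_T=T-\tau\mathbb E[N_T].\tag{8}$$

*Then*

$$\frac T\tau\cdot\frac{\Delta(\pi;T)-\Delta_{\rm per}}\omega=Y_T-X_T+\frac\mu qS_T+\frac{\mathbb E[(\hat v(T+1)-1-\kappa\mu)^2]-\kappa^2\mu^2}{q\kappa}.\tag{9}$$

Appendix A contains the proof. It is a quadratic drift calculation, like one used for a lower bound in [1], but it is applied to the estimate and keeps every term.

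The term $Y_T$ charges the policy for transmitting when its estimate differs from $\mu$. The term $S_T$ measures unused budget. The term $X_T$ rewards reports that change the estimate. By (6), each later transmission multiplies the effect of an outstanding report by $\rho$. Hence the timing of transmissions affects the value of future information. This is a dual effect in the sense of [13], and it is the source of the hardness.

The next lemma allows us to treat very late reports as lost. An infinite delay means that the report never arrives. We write $\Delta^*(p)$ for the optimum under the i.i.d. delay law $p$.

**Lemma 2.** *Let $p$ and $p'$ be laws on $\{0,1,\dots\}\cup\{\infty\}$ that agree on $\{0,\dots,H-1\}$. Suppose that, under $p'$, a policy satisfies $\Delta(\pi;T)\le\alpha+o(1)$ and $\nu(\pi;T)\le1/\tau+o(1)$ along an unbounded sequence of horizons, where $\alpha<H/2$. Then $\Delta^*(p)\le\alpha+2\alpha^2/H$.*

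This lemma is also proved in Appendix A.

## IV. Hardness for I.I.D. Feedback Delay

### A. Difference Systems

A *difference system* consists of a nonempty set $J\subseteq\{1,\dots,m\}$ and sets $A_j\subseteq\{-B,\dots,B\}$ for $j\in J$. It imposes on an integer sequence $x$ the constraints

$$x_{k+j}-x_k\in A_j,\qquad j\in J.\tag{10}$$

The system is *solvable* if some $x:\mathbb Z\to\{0,\dots,B\}$ satisfies (10) for all $k$. It is *$\ell$-obstructed* if every integer sequence $x_1,\dots,x_\ell$ violates some constraint with $1\le k<k+j\le\ell$.

A *periodic formula* consists of an integer $N\ge1$ and a 3-CNF formula $\Phi(w,w',w'')$ in three Boolean vectors of equal length. A sequence $(w_i)_{i\in\mathbb Z}$ satisfies it at $i$ if $\Phi(w_i,w_{i+1},w_{i+N})$ is true.

**Lemma 3.** *From a periodic formula with $C\ge4$ clauses, one can construct a difference system with $m=(N+1)C$, $|J|\le8C$, and $B=C^{O(1)}$, in time polynomial in the size of $\Phi$ and $\log N$, such that:*

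1. *If some sequence satisfies the formula at every index, the system is solvable.*
2. *If no sequence satisfies it at $h$ consecutive indices, the system is $(h+1)C$-obstructed.*

The construction appears in Appendix B.

### B. Embedding a Difference System in the Delay Law

Fix a difference system, a positive integer $\ell$, and $q\in(0,1)$. Choose an integer $P$, and define $L$ and $K$, so that

$$P\ge\ell\rho^{-2m}\bigl((B+1)^2+10\bigr),\qquad L=Pm(m+1)^2,\qquad K=\max\{L,1/q\}.\tag{11}$$

For $j\in J$ and $z\in\mathbb Z$, let

$$\psi_j(z)=\min\{\max\{z+L,0\},2L\}+\mathbf 1_{\{z\in A_j\}}.\tag{12}$$

Since $L>B+1$, this function is nondecreasing. It equals $0$ for $z\le-L$ and $2L$ for $z\ge L$. With $\gamma=qP/\tau^2$, define

$$p(j\tau+r)=\gamma\bigl(\psi_j(r+1)-\psi_j(r)\bigr),\qquad j\in J,\quad -L\le r<L.\tag{13}$$

For a given $j$, we call these delays *cluster $j$*. All remaining probability is placed at $H=\tau^4$. Finally, set

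$$\Gamma_0=P\sum_{j\in J}\rho^{2j}\Bigl(\frac{2L\rho}{q\kappa}+L+1\Bigr),\qquad \Theta=\Delta_{\rm per}+\omega\bigl((B+1)^2-\Gamma_0\bigr).\tag{14}$$

**Theorem 1.** *There is an absolute constant $c_0$ such that, for every integer $\tau\ge K^{c_0}$, the function $p$ is a probability law and the following hold.*

1. *If the system is solvable, then $\Delta^*(p)\le\Theta+2\omega$.*
2. *If the system is $\ell$-obstructed, then $\Delta^*(p)\ge\Theta+8\omega$.*

Appendix C proves the theorem. To see the idea, write the slot of the $k$th transmission as $k\tau+x_k$. Its report falls in cluster $j$ and precedes transmission $k+j$ with probability $\gamma\psi_j(x_{k+j}-x_k)$. Such a report is more valuable than one arriving just after that transmission. The linear part of $\psi_j$ telescopes over $k$, while the indicator in (12) pays a reward for each satisfied constraint. The proof must also exclude any gain from large or adaptive departures from this schedule.

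### C. Complexity of the Optimal Age

**Theorem 2.** *Consider the problem of deciding whether $\Delta^*\le\theta$, given a rational $\theta$ and an i.i.d. instance with $f_s=1$ and $f_r=1/\tau$.*

*(a) With $q$ as part of the input, the problem is NEXP-hard under polynomial-time many-one reductions. In particular, it belongs to neither P nor NP.*

*(b) For every fixed rational $q\in(0,1)$, the problem is PSPACE-hard.*

*(c) With $q$ as part of the input, the problem is NP-hard even if $1/q$, $\tau$, the largest delay, and a common denominator of the delay probabilities are integers written in unary. Unless P = NP, no algorithm approximates $\Delta^*$ within $1+\epsilon$ in time polynomial in these four integers and $1/\epsilon$.*

The three reductions are given in Appendix D. The theorem applies to every method that returns an optimal policy together with its age. Part (c) shows that the difficulty persists without succinct descriptions or long binary numbers.

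## V. The Approximation Threshold for Hidden Markov Delay

When delays have memory, the arrival times of reports can reveal which future slots will have fast feedback. Finding these slots can improve the age by a constant factor. We show that deciding whether they can be found cheaply is NP-hard.

**Theorem 3.** *Fix a rational $q\in(0,1)$, and consider hidden Markov instances with $f_s=1$ and $f_r=1/\tau$. Periodic transmission satisfies $\Delta_{\rm per}\le(2-q)\Delta^*$. For every constant $c$ with $1\le c<2-q$, approximating $\Delta^*$ within a factor $c$ is NP-hard, even when $\tau$ and all delays are written in unary.*

A long-run average ignores any finite period spent computing. A corresponding statement about controllers therefore needs a bound on the horizon.

**Corollary 1.** *Fix $q$ and $c$ as in Theorem 3. Suppose that a randomized controller takes any such instance, with $\tau$ and the delays in unary, and runs for $T$ slots in time polynomial in $T$ and the input size. Suppose also that*

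$$\nu(\pi;T)\le1/\tau,\qquad\Delta(\pi;T)\le c\Delta^*$$

*whenever $T$ exceeds a fixed polynomial in the input size. Then* $\mathrm{NP}\subseteq\mathrm{BPP}$.

Both results are proved in Appendix E.

## VI. Conclusion

Random feedback delay makes the optimal age of a single erasure link intractable, even when only the transmission budget is active. For bounded i.i.d. delays given by binary histograms, exact computation is NEXP-hard. Unless P = NP, there is also no fully polynomial-time approximation scheme when $q$ is part of the input. For hidden Markov delays, with $f_s\ge f_r=1/\tau$ and fixed rational $q\in(0,1)$, the best polynomial-time approximation ratio is exactly $2-q$ unless P = NP.

Our reductions need random delays and allow reports to arrive out of order. They do not settle the complexity for one deterministic delay, and they do not exclude approximation to a fixed accuracy for i.i.d. delays. We also do not determine the approximation threshold when both budgets are active.

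## Appendix A: Proofs of Lemma 1 and Lemma 2

### A. Proof of Lemma 1

Let $w(t)=\hat v(t)-1-\kappa\mu$. By (7),

$$w(t+1)=(1-qa(t))\hat v(t)-\kappa\mu+\xi(t).$$

Since $1-\rho^2=q\kappa$, both values of $a(t)$ satisfy

$$\bigl((1-qa(t))\hat v(t)-\kappa\mu\bigr)^2=(w(t)+1)^2-q\kappa a(t)\bigl(y(t)^2-\mu^2\bigr).$$

The innovation has conditional mean zero, and $\mathbb E[\hat v(t)]=\mathbb E[v(t)]$. Hence

$$\mathbb E[w(t+1)^2-w(t)^2]=2\mathbb E[v(t)]-1-2\kappa\mu-q\kappa\mathbb E[a(t)(y(t)^2-\mu^2)]+\mathbb E[\xi(t)^2].$$

Sum over $t\le T$, use $w(1)=-\kappa\mu$ and $q\mu=\tau$, and divide by $q\kappa$. This gives (9). ∎

### B. Proof of Lemma 2

Take a large $T$ in the given sequence, so that $\alpha'=T\Delta(\pi;T)/(T-H)\le H/2$. We construct a policy for $p$ that works in independent blocks of $H$ slots.

At the start of a block, draw $U$ uniformly from $\{1,\dots,T-H\}$. Simulate $\pi$ under $p'$ through slot $U-1$, using fictitious outcomes and delays. Then execute its next $H$ actions on the real channel. Supply it with the fictitious reports that fall due and with the real reports on transmissions of this block. Ignore reports from earlier blocks. Because the laws agree below $H$, the simulated trajectory has the law of $\pi$ under $p'$. Its age $\tilde v$ satisfies $\mathbb E[\tilde v(U+i)]\le\alpha'$ for $0\le i\le H$.

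Let $A$ be the real age at the start of the block. It is independent of the block. Let $S$ count the slots $t$ of the block for which no success occurred in $[U,t)$. In those slots, the real age is at most $A+\tilde v(t)$. In all other slots, it equals $\tilde v(t)$.

For each $t$, exactly $\tilde v(t)$ indices $u\in[1,t]$ have no success in $[u,t)$. Counting these pairs gives $\mathbb E[S]\le\alpha'$. The next block starts with age at most $\tilde v(U+H)+A\mathbf 1_{\{S=H\}}$. Since $\mathbb P(S=H)\le1/2$, induction gives $\mathbb E[A]\le2\alpha'$ in every block.

The new policy thus has age at most $\alpha'+2\alpha'^2/H$ and rate at most $T\nu(\pi;T)/(T-H)$. The optimal age is convex in the budget, by randomizing between policies, and so is continuous at $1/\tau\in(0,1)$. Letting $T\to\infty$ completes the proof. ∎

## Appendix B: Proof of Lemma 3

We first turn the formula into constraints on pairs of symbols. A symbol $(c,b)$, with $0\le c<C$ and $1\le b\le3$, selects the $b$th literal of clause $c$. Position $iC+c$ of a word represents clause $c$ at index $i$.

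Let $E_j$ consist of the pairs $((c,b),(c',b'))$ with the following two properties:

- $c'\equiv c+j\pmod C$.
- Literal $(c,b)$ at index $0$ and literal $(c',b')$ at index $(c+j-c')/C$ are not complementary.

Clauses can share a variable only if their indices differ by $0$, $1$, $N-1$, or $N$. Accordingly, take

$$J=\{j\ge1:\ |j-iC|<C\text{ for some }i\in\{0,1,N-1,N\}\}.$$

Call a word *valid* if $(\sigma_k,\sigma_{k+j})\in E_j$ whenever $j\in J$ and both positions exist. A sequence satisfying the formula everywhere gives a valid two-sided word by selecting a true literal in each clause. Conversely, $E_1$ forces the clauses to appear in cyclic order. A valid word of length $(h+1)C$ therefore selects consistent literals satisfying the formula at $h$ consecutive indices.

Next, number the symbols $1,\dots,3C$. Put $Q=27C^2+1$ and

$$s(\sigma)=\sigma+Q\sigma^2+Q^2\sigma^3.$$

A sum of three values of $s$ determines the first three power sums of the symbols, and hence their multiset. The same follows for sums of two values by adding a common term. In particular, a nonzero difference $s(\sigma')-s(\sigma)$ determines $(\sigma,\sigma')$. Set

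$$B=s(3C),\qquad A_j=\{s(\sigma')-s(\sigma):(\sigma,\sigma')\in E_j\}.$$

A valid two-sided word gives the solution $x_k=s(\sigma_k)$. This proves the first assertion.

For the second, suppose that $x_1,\dots,x_\ell$ satisfies all applicable constraints, where $\ell=(h+1)C$. Write

$$x_{k+1}-x_k=s(b_k)-s(a_k),\qquad(a_k,b_k)\in E_1.$$

Since $C\ge4$, none of $E_1,E_2,E_3$ contains a pair of equal symbols. For $j=2,3$, the constraint $x_{k+j}-x_k\in A_j$ thus implies that the multisets $\{a_k,\dots,a_{k+j-1}\}$ and $\{b_k,\dots,b_{k+j-1}\}$ have exactly $j-1$ elements in common.

For $j=2$, this says that exactly one of $b_k=a_{k+1}$ and $a_k=b_{k+1}$ holds. Call $k$ *forward* in the first case and *backward* in the second.

Suppose that $k$ is forward and $k+1$ is backward. Then $b_k=a_{k+1}=b_{k+2}$. Neither $a_k$ nor $a_{k+2}$ equals this symbol or $b_{k+1}$. The two multisets for $j=3$ consequently have only one common element, a contradiction. Exchanging the roles of $a$ and $b$ excludes the opposite change of direction.

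All indices therefore have the same direction. Replacing $x_k$ by $-x_{\ell+1-k}$ preserves the constraints and reverses the direction, so we may assume that all are forward. Then $x_k=s(\sigma_k)+\text{constant}$ for a word whose consecutive pairs lie in $E_1$.

Let $j\in J$. If $\sigma_k\ne\sigma_{k+j}$, their difference identifies them as a pair in $E_j$. If they are equal, then $C$ divides $j$. The pair again lies in $E_j$, since two shifts of one literal are never complementary. The word is valid, which proves the second assertion. ∎

## Appendix C: Proof of Theorem 1

We write $O^*(g)$ for a quantity bounded in absolute value by $K^cg$, where $c$ is an absolute constant. Taking $c_0$ large makes each of the finitely many terms $O^*(\tau^{-1/2})$ below as small as needed. The symbols $O(1)$ and $o(T)$ refer to $T\to\infty$ with the instance and policy fixed. Let $n=T/\tau$, and let $t_k$ be the slot of the $k$th transmission.

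The clusters are disjoint and have total probability

$$\eta=2L|J|\gamma=O^*(\tau^{-2})<1/2.$$

Thus $p$ is a probability law. Also, $\Theta+10\omega\le\Delta_{\rm per}<2\mu$ and $8\mu^2/H\le\omega$. By Lemma 2, we may move the atom at $H$ to infinity and prove the following two statements for the resulting law.

**(U)** If the system is solvable, some policy has $\Delta(\pi;T)\le\Theta+\omega+o(1)$ and $\nu(\pi;T)\to1/\tau$ along an unbounded sequence of horizons.

**(L)** If the system is $\ell$-obstructed, every feasible policy has $\Delta(\pi)\ge\Theta+9\omega$.

Steps 1 and 2 serve both statements. Step 3 proves (U), and Steps 4–6 prove (L).

### Step 1: Reports are rarely close together

Every finite delay is smaller than $D=(m+1)\tau$. For a slot $u$, let $M_u$ count all slots $u'\ne u$, used or not, for which

$$u\le u'+d(u')<u+2D.$$

Given $\mathcal I(u)$, the delays remain independent, because a history places separate conditions on separate slots. For $t\ge u$, the conditional probability of $u'+d(u')=t$ is at most $p(t-u')/(1-\eta)$. Therefore, given $\mathcal I(u)$, the variable $M_u$ is a sum of independent indicators, is independent of $(d(u),Z(u))$, and has mean at most

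$$\beta=4\eta D=O^*(1/\tau).$$

In particular,

$$\mathbb P(M_u\ge1\mid\mathcal I(u))\le\beta,\qquad \mathbb E[\rho^{-2M_u}\mathbf 1_{\{M_u\ge1\}}\mid\mathcal I(u)]\le e^{\beta/\rho^2}-1=O^*(1/\tau).\tag{15}$$

The expected number of transmissions made by slot $T$ that are ever reported is $\eta\mathbb E[N_T]$.

### Step 2: The value of an isolated report

Suppose that $a(u)=1$. The *plan* at $u$ consists of the slots $u=u_0<u_1<\cdots$ in which the policy would transmit if no further report arrived, and the offsets $y_0,y_1,\dots$ that it would have in those slots. Set $u_i=\infty$ if there is no such transmission. The plan is determined by $\mathcal I(u)$. By (7), its finite slots satisfy

$$u_{i+1}-u_i=\tau+y_{i+1}-\rho y_i.\tag{16}$$

Let $i_u(s)$ be the largest $i$ with $u_i\le u+s$. Suppose that the plan is followed through slot $u+s$, and that the only outcome learned at the ends of slots $u,\dots,u+s$ is $Z(u)$, with delay $s$. Then (6) gives

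$$\xi(u+s)=(q-Z(u))\,\hat v(u)\,\rho^{i_u(s)}.\tag{17}$$

Call $u$ *calm* if $u_{m+1}<\infty$ and $|y_i|\le\sqrt\tau$ for $0\le i\le m+1$. For calm $u$, put $z_j(u)=u_j-u-j\tau$. Equation (16) gives $|z_j(u)|\le2j\sqrt\tau$ for $j\le m+1$.

A delay $s$ in cluster $j$ is then either *early*, with $s<u_j-u$ and $i_u(s)=j-1$, or *late*, with $i_u(s)=j$. By (13), the early delays of cluster $j$ have total probability $\gamma\psi_j(z_j(u))$.

For $z=(z_j)_{j\in J}$, define

$$\Gamma(z)=P\sum_{j\in J}\rho^{2j}\Bigl(\frac{2L\rho}{q\kappa}+\psi_j(z_j)\Bigr),\qquad G(z)=qP\sum_{j\in J}\rho^{2j-1}\psi_j(z_j).\tag{18}$$

Both functions are nonnegative and $O^*(1)$. Using $\gamma\mu^2=P/q$ and $\rho^{2j-2}-\rho^{2j}=q\kappa\rho^{2j-2}$, we obtain, for calm $u$,

$$\frac{\rho\,\hat v(u)^2}\kappa\sum_{s<D}p(s)\rho^{2i_u(s)}=\Gamma(z(u))+G(z(u))+O^*(\tau^{-1/2}).\tag{19}$$

The term $G$ will cancel against $Y_T$. It comes from NACKs that arrive too close to the next transmission for the sender to advance it appreciably.

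### Step 3: A policy for a solvable system

Let $x:\mathbb Z\to\{0,\dots,B\}$ solve (10). Set

$$z^{(k)}_j=x_{k+j}-x_k,\qquad \bar y_k=x_k-q\sum_{i\ge1}\rho^{i-1}x_{k-i}.$$

Then $|\bar y_k|\le B$ and $\bar y_{k+1}=\rho\bar y_k+x_{k+1}-x_k$.

The policy makes its $k$th transmission in the first slot after the preceding transmission in which $y(t)\ge\bar y_k$. Call this transmission *regular* if $y(t_k)<\bar y_k+1$. The first transmission is regular.

The policy retains a report precisely when it concerns a regular transmission and no report has been retained since that transmission was made. Simultaneous reports are examined oldest first. All other reports are discarded unread, and $\hat v$ uses only retained outcomes.

If transmission $k$ is regular and no report is retained before the next transmission, the recursion for $\bar y$ shows that the next one is regular and that

$$t_{k+1}-t_k=\tau+x_{k+1}-x_k.\tag{20}$$

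Thus a regular transmission is calm, with $z(t_k)=z^{(k)}$, and (17) applies to every retained report. Consider a retained report in cluster $j$. There are three cases.

- An ACK lowers the estimate below its planned value. The next transmission is regular.
- A late NACK arrives within $L+B$ slots after a transmission and raises the estimate by at most $\rho\tau+B+1$. The new offset is at most $-q\tau+L+3B+2<-B$. The next transmission is regular.
- An early NACK leaves the offset at most $\tau\rho^{j-1}+2B+2$. The next transmission is either regular, or occurs immediately with $|y|\le\tau\rho^{j-1}+2B+2$. In the latter case, the offset then falls to at most $-q\tau+2B+3<-B$, so the following transmission is regular.

No report is retained during these recoveries. The estimate is therefore bounded, and each irregular transmission is caused by a distinct early NACK. For a regular transmission $k$, an early NACK in cluster $j$ has conditional probability $\rho\gamma\psi_j(z^{(k)}_j)$. Since $\gamma\tau^2=qP$,

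$$Y_T\le\mathbb E\sum_{k\le N_T}\Bigl((B+1)^2+G(z^{(k)})+O^*(1/\tau)\Bigr).$$

A report on a regular transmission in slot $u$ is retained whenever $M_u=0$. The expected number of irregular transmissions is at most $\eta\mathbb E[N_T]$. Hence (15), (17), and (19) give

$$X_T\ge\mathbb E\sum_{k\le N_T}\Bigl(\Gamma(z^{(k)})+G(z^{(k)})-O^*(\tau^{-1/2})\Bigr)-O(1).$$

Now $\psi_j(z^{(k)}_j)=L+1+x_{k+j}-x_k$, and the differences telescope to a bounded sum. Consequently,

$$Y_T-X_T\le\mathbb E[N_T]\Bigl((B+1)^2-\Gamma_0+O^*(\tau^{-1/2})\Bigr)+O(1).\tag{21}$$

It remains to meet the budget exactly. Every gap between transmissions is at most $3\mu$, and each retained report makes at most two gaps differ from (20). Thus

$$|S_T|\le6\mu\eta\,\mathbb E[N_T]+O(1).$$

Along a subsequence, $S_T/T$ converges to a number that is $O^*(\tau^{-2})$.

The policies of period $\tau\pm1$ that discard all reports have $X_T=0$ and $S_T/T\to\pm1/(\tau\pm1)$. Their offsets at transmissions tend to $\pm1/q$, so $Y_T=O^*(n)$ for large $T$. At time $1$, select the one with the appropriate sign with probability $O^*(1/\tau)$, and select the policy above otherwise. Choose this probability so that the mixture has $S_T/T\to0$ along the subsequence. Applying (9) to both components and using (21) gives

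$$\Delta(\pi;T)\le\Theta+\omega\,O^*(\tau^{-1/2})+o(1).$$

This proves (U).

### Step 4: Every competitive policy is almost always calm

Now assume that the system is $\ell$-obstructed. Take any feasible policy, and compute $\hat v$ from all reports. We may assume that $\Delta(\pi)\le\Delta_{\rm per}$, since otherwise (L) is immediate.

Every nonzero innovation accompanies a report, so

$$\sum_{t\le T}\xi(t)^2\le\sum_{u\le T}a(u)\mathbf 1_{\{d(u)<\infty\}}\xi(u+d(u))^2.$$

Suppose that $a(u)=1$ and $t=u+d(u)<\infty$. If $M_u=0$, equation (17) applies. In general, a report multiplies each product in (6) by at most $1/\rho$. Both $\hat v(t+1)$ and $1+(1-qa(t))\hat v(t)$ therefore lie between $0$ and $\rho^{-M_u-1}(\hat v(u)+D)$. The same upper bound holds for $|\xi(t)|$. By (15),

$$\frac{\mathbb E[\mathbf 1_{\{d(u)<\infty\}}\xi(u+d(u))^2\mid\mathcal I(u)]}{q\kappa}\le\frac{\rho\,\hat v(u)^2}\kappa\sum_{s<D}p(s)\rho^{2i_u(s)}+O^*\!\Bigl(\frac1\tau+\frac{y(u)^2}{\tau^3}\Bigr).\tag{22}$$

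The right side is $O^*(1+y(u)^2/\tau^2)$. Hence $X_T=O^*(\mathbb E[N_T]+Y_T/\tau^2)$.

Feasibility gives $S_T\ge-o(T)$, while (9) gives $Y_T+(\mu/q)S_T\le X_T+o(T)$. Absorbing the term $O^*(Y_T/\tau^2)$ into the left side yields

$$Y_T=O^*(n),\qquad |S_T|=O^*(n/\tau)\tag{23}$$

for all sufficiently large $T$. We consider only large $T$ from now on.

Call a transmission slot $u$ *quiet* if $d(u)=\infty$ and $M_u=0$. Given $\mathcal I(u)$, this has probability at least $1-\eta-\beta\ge1/2$. If $u$ is quiet and $u_{i-1}<u+D$, then the plan is followed through $u_i$, or forever if $u_i=\infty$. Indeed, no report arrives during $[u,u+2D)$, and a transmission made before $u+D$ cannot be reported later.

Suppose that $u=t_k$ is quiet but not calm. Let $i\le m+1$ be the first index with $u_i=\infty$ or $|y_i|>\sqrt\tau$. If $i>0$, then (16) gives $u_{i-1}<u+D$. In all cases, the actual transmission $k+i$ either has offset larger than $\sqrt\tau$ in absolute value or does not occur by $T$.

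By Markov's inequality, the expected number of noncalm transmissions by slot $T$ is therefore at most

$$2(m+2)(Y_T/\tau+1)=O^*(n/\tau).$$

Together with (19), (22), and (23), this gives

$$X_T\le\mathbb E\sum_{u\le T,\ u\text{ calm}}\bigl(\Gamma(z(u))+G(z(u))\bigr)+O^*(n\tau^{-1/2}).\tag{24}$$

### Step 5: The unavoidable cost of early NACKs

Call a transmission *prompted* if a report has arrived since the preceding transmission was made. Split $Y_T=Y_T'+Y_T''$ into the contributions of prompted and unprompted transmissions, respectively.

Let $u$ be calm. Suppose that $M_u=0$ and that the report on $u$ is an early NACK in cluster $j$, with delay $s$. The planned offset in slot $u+s+1$ is

$$y_j-(u_j-u-s-1)\ge-O^*(\sqrt\tau).$$

By (17), the NACK adds at least $\tau\rho^{j-1}-\sqrt\tau$.

No other report arrives before the next transmission. Such a report would concern a slot before $u+D$ and would arrive before $u+2D$, contrary to $M_u=0$. The offset therefore only increases until that transmission. If it occurs, it is prompted and satisfies

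$$y^2\ge\tau^2\rho^{2j-2}-O^*(\tau^{3/2}).$$

Assign this lower bound to $u$. No transmission is counted twice, because the report on $u$ is the only report in its gap. Also, for at most one $u\le T$ does the assigned transmission fail to occur by $T$. For such a $u$, any later transmission made by $T$ lies before $u+D$, so $M_u=0$ forces its delay to be infinite.

The event just considered has conditional probability at least $(1-\beta)\rho\gamma\psi_j(z_j(u))$. Summing over $j$ and $u$ gives

$$Y_T'\ge\mathbb E\sum_{u\le T,\ u\text{ calm}}G(z(u))-O^*(n\tau^{-1/2}).\tag{25}$$

Now define $x_k=t_k-k\tau$ and $z^{(k)}_j=x_{k+j}-x_k$ from the actual transmission times. If $t_k$ is calm and quiet, then $z(t_k)=z^{(k)}$. Since $\Gamma$ is nonnegative and $O^*(1)$, equations (24) and (25) imply

$$X_T-Y_T'\le\mathbb E\sum_{k=1}^{N_T-m}\Gamma(z^{(k)})+O^*(n\tau^{-1/2}).\tag{26}$$

### Step 6: Violated constraints raise the age

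Write $w^-=\max\{-w,0\}$. By (12),

$$\psi_j(z)\le L+1-\mathbf 1_{\{z\notin A_j\}}+z+(z+L)^-.\tag{27}$$

We bound the contributions of the last three terms to (26).

*Violations.* Every $\ell$ consecutive indices contain a violated constraint. Hence there are at least $(N_T-m)/\ell-1$ violations, and each subtracts at least $P\rho^{2m}$.

*Linear terms.* For each $j$,

$$\sum_{k=1}^{N_T-m}z^{(k)}_j\le j(T-\tau N_T+m\tau).$$

By (23), their total expected contribution is at most $O^*(n/\tau)$.

*Negative parts.* Always, $(z^{(k)}_j+L)^-\le m\tau$. Use this bound when one of the transmissions $k,\dots,k+m$ is prompted. The expected number of such $k$ is at most $(m+1)\eta\mathbb E[N_T]$, so they contribute $O^*(n/\tau)$.

For every other $k$, equation (7) gives

$$z^{(k)}_j=y(t_{k+j})+q\sum_{i=k+1}^{k+j-1}y(t_i)-\rho y(t_k).$$

Consequently,

$$(z^{(k)}_j+L)^-\le\frac{(z^{(k)}_j)^2}L\le\frac{m+1}L\sum_{i=k}^{k+m}y(t_i)^2.$$

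All transmissions in the last sum are unprompted. After summing over $j$ and $k$, the expected contribution is at most $Pm(m+1)^2Y_T''/L=Y_T''$.

Insert these bounds into (26), and use (11) and $\mathbb E[N_T]=n-S_T/\tau$. We obtain

$$Y_T-X_T\ge n\Bigl(-\Gamma_0+(B+1)^2+10-O^*(\tau^{-1/2})\Bigr).$$

The remaining terms of (9) are at least $-o(T)$. Thus $\Delta(\pi)\ge\Theta+9\omega$ when $c_0$ is large enough. This proves (L) and the theorem. ∎

## Appendix D: Proof of Theorem 2

In each part, we construct a periodic formula and an integer $h$. For a positive instance, some sequence satisfies the formula everywhere. For a negative instance, no sequence satisfies it at $h$ consecutive indices. We repeat clauses if necessary to have $C\ge4$.

**(a)** The following problem is NEXP-complete [16, Chapter 20]. The input consists of tile types, horizontal and vertical compatibility relations, a prescribed corner tile, and $N$ in binary. The question is whether the $N\times N$ square has a compatible tiling.

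Let $w_i$ encode a cell of the square and a tile type. Impose these conditions:

- The cell of $w_{i+1}$ is the next cell in cyclic row-by-row order.
- The corner cell carries the prescribed tile.
- The tiles of $w_i$ and $w_{i+1}$ are horizontally compatible, unless $w_i$ is in the last column.
- The tiles of $w_i$ and $w_{i+N}$ are vertically compatible, unless $w_i$ is in the last row.

A polynomial-size circuit checks these conditions. Including its gate values in $w_i$ turns it into a 3-CNF formula. Repeating a tiling satisfies the formula everywhere. Conversely, any $h=2N^2$ consecutive satisfied indices contain a complete tiling.

**(b)** Deciding whether some two-sided sequence satisfies a 3-CNF formula $\Phi(w_i,w_{i+1})$ at every index is PSPACE-complete [14]. Take $N=1$ and $h=2^r$, where each $w_i$ has $r$ bits. If $h$ consecutive indices are satisfied, two of the $h+1$ assignments involved coincide. Repeating the segment between them satisfies the formula everywhere.

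**(c)** Take an ordinary 3-SAT formula $\Phi(w_i)$, with $N=h=1$.

In each case, apply Lemma 3 and set $\ell=(h+1)C$. In (a) and (c), choose $q=1/(4m)$, so that $\rho^{2m}\ge1/2$, and take $P=2\ell((B+1)^2+10)$. In (b), $q$ is fixed and $m=2C$; take the least integer $P$ allowed by (11). Let $\tau=\lceil K\rceil^{c_0}$, with $c_0$ an integer.

All parameters have polynomially many bits. The law (13) is a histogram with $O(\sum_{j\in J}(|A_j|+1))$ intervals. Repeated squaring with polynomially many bits of precision approximates $\Gamma_0$ within $1$. We can therefore compute a rational $\theta$ within $\omega$ of $\Theta+5\omega$. By Theorem 1, $\Delta^*\le\theta$ holds exactly for positive instances. This proves the three hardness claims. The nondeterministic time hierarchy theorem gives the last assertion of (a).

In (c), the integers $1/q$, $\tau$, $H$, and the common denominator $4m\tau^2$ are polynomial in $C$. Since $\Delta^*<2\mu$, an approximation with $\epsilon=q^2/(4\tau^2)$ has additive error at most $\omega$. It distinguishes the two cases, and $1/\epsilon$ is polynomial in $C$. ∎

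## Appendix E: Proofs of Theorem 3 and Corollary 1

### A. Proof of Theorem 3

The bound $\Delta_{\rm per}\le\kappa\Delta^*$ follows from (5).

For hardness, we use label cover [18]–[20]. An instance has a regular bipartite multigraph with $n$ vertices on each side, an alphabet $\Sigma$, and a map $\phi_e:\Sigma\to\Sigma$ for each edge $e\in E$. A labeling satisfies $e$ if $\phi_e$ maps the label of its left endpoint to the label of its right endpoint. For every $\delta>0$, there is a fixed $\Sigma$ for which it is NP-hard to distinguish the following cases:

- Some labeling satisfies all edges.
- No labeling satisfies more than a fraction $\delta$ of the edges.

The usual biregular form gives equal sides by cloning the vertices of each side and joining all clones of adjacent vertices. This preserves the optimal satisfied fraction.

Fix a rational $0<\epsilon\le1/10$, and set

$$F=\lceil2n/\epsilon\rceil,\qquad Q=\lceil4F/q\rceil,\qquad g=\frac{26}{q\epsilon^2},\qquad\delta=\frac\epsilon{2g^2}.$$

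Then $Q\le13n/(q\epsilon)$. A set of vertex-label pairs *covers* an edge if it contains labels for both endpoints that satisfy the edge.

In a negative instance, a set of at most $Q$ pairs covers at most a fraction $\epsilon$ of the edges. Indeed, vertices with more than $g$ selected labels touch at most a fraction $Q/(gn)\le\epsilon/2$ of the edges. Choosing one selected label uniformly at each vertex satisfies every other covered edge with probability at least $1/g^2$. Those edges therefore form a fraction at most $g^2\delta=\epsilon/2$.

**The delay process.** Choose a constant integer $R$ with $\rho^R\le\epsilon$, and let

$$M=\lceil Q/\epsilon\rceil,\quad n_0=2n|\Sigma|,\quad\tau=MR+M+2n_0,\quad W=\lceil(1+\epsilon)\mu\rceil,\quad H=FW.$$

Note that $W\le(1+2\epsilon)\mu$, $R/W\le\epsilon$, and $2/F\le\epsilon$.

Divide time into epochs of $F$ frames, each of $W$ slots. For every epoch, draw independently and uniformly an edge $e=(i,j)$, a key $\theta\in\mathbb Z_M$, and pads $r_b\in\mathbb Z_M$ for $b\in\Sigma$. Identify $\mathbb Z_M$ with $\{0,\dots,M-1\}$.

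Index the first $n_0$ slots of the epoch by the vertex-label pairs. For each label $b$, slot $(i,b)$ carries the value $\theta+r_{\phi_e(b)}\bmod M$, and slot $(j,b)$ carries $r_b$. Assign delays as follows:

- A slot carrying the value $w$ has delay $n_0+w$.
- In each of the frames $2,\dots,F$, the slots numbered $\theta R+1,\dots,\theta R+R$ have delay zero. They form the *window* of that frame.
- Every other slot has delay $H$.

Reports that carry values arrive after the first $n_0$ slots and within the first frame. Reports with delay $H$ arrive after the epoch ends. The process is generated by a Markov chain with at most $H|E|M^{|\Sigma|+1}$ states, so the instance has polynomial size.

**Positive instances.** In each epoch, transmit in the $2n$ slots of a labeling that satisfies all edges. Exactly two of these slots carry values, and the difference of those values is $\theta$. In each later frame, transmit from the start of the window until the first ACK or the end of the window.

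The expected number of transmissions per epoch is at most

$$2n+F/q\le(1+\epsilon)F/q\le H/\tau.$$

Thus the policy is feasible.

Windows fail independently, each with probability at most $\epsilon$, and consecutive windows start at most $3W$ slots apart. The expected age in every slot is therefore at most $R+3W/(1-\epsilon)\le5W$.

Consider a slot that lies $o$ slots after the start of a window in one of the frames $2,\dots,F-1$, where $R\le o<W$. Its expected age is at most $o+5\epsilon W$. All other slots form a fraction at most $2/F+R/W\le2\epsilon$. Hence

$$\Delta^*\le W/2+15\epsilon W\le(1+40\epsilon)\frac\mu2.\tag{28}$$

**Negative instances.** Let $\lambda=\kappa\mu\tau/2$. Define the cost of an interval as its total age plus $\lambda$ times its number of transmissions. We need two lower bounds on the cost of an epoch.

First, if it contains at least $Q$ transmissions, its cost is at least $\lambda Q\ge\kappa\mu H$.

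Second, apply Lemma 1 to a deterministic schedule of length $T$ that discards all reports. Then $X_T=0$, so its expected cost is at least $\kappa\mu T-\kappa^2\mu^2/2$. A larger initial age only increases this cost. In particular, a deterministic schedule on frames $2,\dots,F$ has expected cost at least

$$\kappa\mu(H-W)-\kappa^2\mu^2/2\ge\kappa\mu(H-2W)\ge(1-\epsilon)\kappa\mu H.\tag{29}$$

Now fix any policy and any epoch. Condition on the private randomness and on all outcomes and delays of earlier epochs. The set of transmissions among the first $n_0$ slots is then fixed. If it has at least $Q$ elements, the first lower bound applies. Otherwise, it fails to cover $e$ with probability at least $1-\epsilon$.

Condition further on such an uncovered edge, on the values that the policy observes, and on the channel outcomes of the first frame. The pads observed directly are disjoint from the pads added to $\theta$ in the observed values. Thus $\theta$ is still uniform.

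Let $\Omega$ be the set of slots in frames $2,\dots,F$ that the policy would use if it never hit a window. Under our conditioning, $\Omega$ is deterministic. Each slot lies in a window for at most one value of $\theta$. With probability at least $1-Q/M\ge1-\epsilon$, the first $\min\{Q,|\Omega|\}$ slots of $\Omega$ all miss the windows.

On that event, the policy either makes at least $Q$ transmissions or follows $\Omega$ throughout. The event is independent of the channel outcomes in these frames, so (29) applies in the latter case. Every epoch therefore has expected cost at least $(1-\epsilon)^3\kappa\mu H$. For every policy and every multiple $T$ of $H$,

$$\Delta(\pi;T)+\lambda\nu(\pi;T)\ge(1-3\epsilon)\kappa\mu.\tag{30}$$

Since $\lambda/\tau=\kappa\mu/2$, it follows that

$$\Delta^*\ge(1-6\epsilon)\frac{\kappa\mu}2.\tag{31}$$

The ratio of (31) to (28) is $(2-q)(1-6\epsilon)/(1+40\epsilon)$. It exceeds $c$ for sufficiently small $\epsilon$, so a $c$-approximation distinguishes the two label cover cases. ∎

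### B. Proof of Corollary 1

Use the instance above, and choose a polynomially bounded multiple $T$ of $H$ at which the controller's guarantees apply. For a positive instance, (28) gives $\Delta(\pi;T)\le c(1+40\epsilon)\mu/2$. For a negative instance, (30) gives $\Delta(\pi;T)\ge(1-6\epsilon)\kappa\mu/2$.

For small $\epsilon$, these bounds differ by a positive constant times $\mu$. The average age of one run lies in $[1,T]$. Polynomially many independent simulations therefore distinguish the cases with probability at least $2/3$, and $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## References

[1] S. Banerjee and S. Ulukus, "Fundamental tradeoffs in sampling, transmission and information freshness: Delayed feedback," arXiv:2611.36546, 2026.

[2] S. Banerjee and S. Ulukus, "Fundamental tradeoffs in sampling, transmission and information freshness: Instantaneous feedback," arXiv:2611.21547, 2026.

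[3] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, 2021.

[4] E. T. Ceran, D. Gündüz, and A. György, "Average age of information with hybrid ARQ under a resource constraint," *IEEE Trans. Wireless Commun.*, 2019.

[5] S. Feng and J. Yang, "Age of information minimization for an energy harvesting source with updating erasures: With and without feedback," arXiv:1808.05141, 2018.

[6] Y. Zhu, Y.-H. Lo, Y. Lin, and Y. Zhang, "Age of information for constrained scheduling with imperfect feedback," arXiv:2512.02332, 2025.

[7] Y. Ji, Y. Lu, X. Xu, and X. Huang, "Age-optimal packet scheduling with resource constraint and feedback delay," *IEEE Trans. Commun.*, 2024.

[8] Z. Zhao and I. Kadota, "Optimizing age of information without knowing the age of information," arXiv:2501.06688, 2025.

[9] Q. He, D. Yuan, and A. Ephremides, "Optimal link scheduling for age minimization in wireless systems," *IEEE Trans. Inf. Theory*, 2018.

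[10] T.-W. Kuo, "Minimum age TDMA scheduling," arXiv:1905.10809, 2019.

[11] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Math. Oper. Res.*, 1987.

[12] T. J. Walsh, A. Nouri, L. Li, and M. L. Littman, "Learning and planning in environments with delayed feedback," *Auton. Agents Multi-Agent Syst.*, 2009.

[13] Y. Bar-Shalom and E. Tse, "Dual effect, certainty equivalence, and separation in stochastic control," *IEEE Trans. Autom. Control*, 1974.

[14] J. B. Orlin, "The complexity of dynamic languages and dynamic optimization problems," in *Proc. ACM STOC*, 1981.

[15] M. V. Marathe, H. B. Hunt III, R. E. Stearns, and V. Radhakrishnan, "Approximation algorithms for PSPACE-hard hierarchically and periodically specified problems," *SIAM J. Comput.*, 1998.

[16] C. H. Papadimitriou, *Computational Complexity*. Addison-Wesley, 1994.

[17] B. Codenotti, I. Gerace, and S. Vigna, "Hardness results and spectral techniques for combinatorial problems on circulant graphs," *Linear Algebra Appl.*, 1998.

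[18] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, 1998.

[19] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[20] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.
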